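# Markdown Pricing with a Budget of Markups: Tight Regret for One-Parameter Demand

Claude

*Autonomous unpublished manuscript*

A seller who learns a well-separated one-parameter demand model over $T$ rounds has regret of order $\log T$ if prices move freely. Jia, Li and Ravi showed that the order becomes $\log^2T$ if prices may never rise. We determine how far their bound improves when at most $k$ price increases (*markups*) are allowed and markdowns remain unlimited.

We assume binary sales, a known horizon, and a smooth one-parameter family in which every price is informative and the optimal price is unique, interior and moves with the parameter. Suppose the revenue peak is quadratic, and let $C\log T$ be the asymptotic unconstrained minimax regret. With one markup, the minimax regret is $(4+o(1))C\log T\log\log T$. Uniformly over $k\ge2$, it is $(1+o(1))C\,(1+\Gamma(k/\log T))\log T$ for an explicit function $\Gamma$ that does not depend on the family.

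Thus a second markup halves the regret, any further fixed number has no first-order effect, and logarithmic regret requires $\Omega(\log T)$ markups. For peaks of order $s>2$, the minimax regret instead has the order of the $(k+1)$-fold iterated logarithm of $T$.

*Key words:* dynamic pricing, markdown pricing, limited price increases, minimax regret, impulse control

## 1. Introduction

Retailers avoid raising prices because customers resent it. Markdown pricing models this concern by forbidding increases altogether. Learning then becomes risky, since a price that falls below the optimum stays there for the rest of the season.

In *Markdown Pricing Under Unknown Parametric Demand Models*, Jia, Li and Ravi (henceforth JLR) measure this risk through the *dimension* of a demand family. Dimension zero covers the single-parameter linear, exponential and logit models. There they prove a tight regret bound of order $\log^2T$, against $\log T$ for unconstrained pricing.

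A retailer who dislikes increases may still accept one or two in a season. In finite dimension $d\ge1$, a single increase already gives $\tilde O(\sqrt T)$ regret: try $d+1$ well-spaced prices in decreasing order, then move to the estimated optimum. This shortcut is useless in dimension zero, where logarithmic regret requires the price to be refined throughout the season. So we ask:

*Q1) How much of the $\log^2T$ regret can a few markups remove?*

One might expect the gain to be a constant factor, since $k$ markups only cut the season into $k+1$ markdown problems. But a markup can be held in reserve. The seller can then price close to her estimate and spend the markup only if she discovers that she has overshot. This suggests a second question:

*Q2) How many markups does it take to erase the separation from unconstrained pricing?*

We answer both questions, with exact leading constants when the revenue peak is quadratic.

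### 1.1. Our Contributions

All results concern binary sales and the zero-dimensional families specified in Section 2.1.

1. **The Full Trade-off for Quadratic Peaks:** We find the first-order minimax regret for every budget $k\ge1$, which may grow with $T$ (Theorems 1–3). The first markup replaces $\log^2T$ by $\log T\log\log T$, and the second halves the constant. Regret $O(\log T)$ is attainable exactly when $k=\Omega(\log T)$.

2. **A Lower Bound Against Adaptive Markups:** For quadratic peaks, we show that any low-regret policy must approximately solve a control problem for a one-dimensional diffusion. The value function of that problem gives an exchange rate between regret and markups (Proposition 2). The policy may time its markups and markdowns in any way.

3. **Flatter Peaks:** If the loss near the optimum has order $s>2$, the minimax regret is $\Theta(\log^{(k+1)}T)$ uniformly in $k$, where $\log^{(j)}$ is the $j$-fold iterated logarithm (Theorem 4).

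Section 2 gives the model, and Section 3 states the policies and results. Sections 4, 5 and 6 prove the bounds for two or more markups, one markup, and flatter peaks.

### 1.2. Previous Work

**Monotone Pricing:** Jia et al. (2021) and Chen (2021) proved $\tilde\Theta(T^{3/4})$ regret for Lipschitz unimodal revenue. The former also consider a penalty for markups in that nonparametric model. Salem et al. (2021) study monotone decisions in convex optimization. The closest work is JLR, including its later versions (Jia et al. 2022, 2023), which treats $k=0$. Our warm-up and fallback rules are variants of their Cautious Myopic policy, and Lemma 5 adapts their lower bound argument.

**Dynamic Pricing with Few Changes:** Broder and Rusmevichientong (2012) proved the unconstrained $\Theta(\log T)$ rate for well-separated demand. Broder (2011), Cheung et al. (2017) and Chen et al. (2020) limit the total number of price changes. Their lower bounds do not apply when markdowns are free. Cheung et al. obtain iterated logarithms for finitely many demand curves, and Section 6 borrows their idea of a tower of confidence levels.

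**Sequential Estimation and Control:** Our linearized observations are in the spirit of Lai and Robbins (1979). Lemma 3 combines the integration by parts behind the van Trees inequality (Gill and Levit 1995) with the score-function form of Stein's method (see Ley and Swan 2013). Viewing normalized sums in logarithmic time is classical (Darling and Erdős 1956), as are band policies and their verification by a value function (Harrison et al. 1983).

## 2. Model and Assumptions

Prices lie in $P=[p_{\min},p_{\max}]$, and the unknown parameter $\theta$ lies in a compact interval $\Theta$ of positive length. In round $t\le T$ the seller posts $p_t$ and observes a sale $Z_t\sim\mathrm{Bernoulli}(D(p_t;\theta))$. The revenue function is $R(p;\theta)=pD(p;\theta)$. Policies know $T$ and the family $\mathcal F=\{D(\cdot;\theta)\}$, and may randomize.

A *markup* is a round $t\ge2$ with $p_t>p_{t-1}$. A *$k$-markup policy* makes at most $k$ markups almost surely.

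**Definition 1 (Regret).** The worst-case regret of a policy is
$$\sup_{\theta\in\Theta}\ \mathbb E_\theta\sum_{t=1}^T\Big(\max_pR(p;\theta)-R(p_t;\theta)\Big).$$
Its infimum over $k$-markup policies is denoted $\mathrm{Reg}_k(T)$.

### 2.1. Assumptions

**Assumption 1: Dimension Zero.** $D$ is $C^4$ on a neighborhood of $P\times\Theta$. On $P\times\Theta$ it takes values in $(0,1)$, and $D_\theta:=\partial D/\partial\theta$ does not vanish.

**Assumption 2: Moving Optimal Price.** $R(\cdot;\theta)$ has a unique maximizer $p^*(\theta)$, which is interior to $P$. The map $p^*$ is $C^1$ with nonvanishing derivative.

**Assumption 3: Quadratic Peak.** $R_{pp}(p^*(\theta);\theta)<0$ for all $\theta$.

All three are in force throughout, except that Theorem 4 replaces Assumption 3. For quadratic peaks, the family enters the answer only through the constant
$$C_{\mathcal F}=\max_{\theta\in\Theta}c(\theta),\qquad c(\theta)=\frac{|R_{pp}|}{2}\Big(\frac{dp^*}{d\theta}\Big)^2\,\frac{D(1-D)}{D_\theta^2}\bigg|_{p=p^*(\theta)} .$$
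For example, if $D=1-\theta p$, $P=[\frac12,1]$ and $\Theta=[\theta_0,\theta_1]\subset(\frac12,1)$, then $C_{\mathcal F}=1/(4\theta_0)$.

We write
$$L=\log T,\qquad t_0=\lceil\exp(L^{1/4})\rceil,\qquad\delta=\exp(-L^{1/8}).$$
A quantity is *negligible* if it is $O(L^{-j})$ for every $j$. Positive powers of $\delta$ are negligible, and so is $\delta^{-j}t_0^{-1/2}$ for each fixed $j$. Constants denoted $C$ may depend on the family and change from line to line.

### 2.2. Normal Coordinates

Replace $\theta$ by $\pm\int^\theta\sqrt{I}$, where $I=D_\theta^2/(D(1-D))$ is evaluated at the optimal price. Choose the sign so that $p^*$ is increasing. Next replace the price by $x=\psi(p)$, where $\psi$ is an increasing $C^2$ diffeomorphism on $P$ that extends the inverse of $p^*$. Neither change affects markups or regret.

Now the optimal price under $\theta$ is $x=\theta$, and $D_\theta^2=D(1-D)$ there. By Taylor's theorem and compactness, the loss per round $g(x,\theta)$ satisfies, for some $c_0>0$,
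$$g(x,\theta)=c(\theta)(x-\theta)^2+O(|x-\theta|^3),\qquad g(x,\theta)\ge c_0(x-\theta)^2.\tag{1}$$

Let $\bar x$ be the point of $\Theta$ nearest to $x$. Define the *linearized observation*
$$X(x,u)=\bar x+\frac{u-D(x;\bar x)}{D_\theta(x;\bar x)}.$$
If $Z$ is a sale at price $x$, then $X(x,Z)$ is uniformly bounded. Since $|\bar x-\theta|\le|x-\theta|$,
$$\mathbb E_\theta X(x,Z)=\theta+O((x-\theta)^2),\qquad \mathrm{Var}_\theta\,X(x,Z)=1+O(|x-\theta|).\tag{2}$$

We also need a cruder estimator that works at arbitrary prices. Let $\hat\theta_t$ minimize $|F_t|$ over $\Theta$, where $F_t(\vartheta)=\sum_{i\le t}(Z_i-D(x_i;\vartheta))$.

**Lemma 1.** *There is $C_1\ge1$ such that, with $r_t(w)=C_1\sqrt{w/t}$, every policy satisfies $\mathbb P_\theta(|\hat\theta_t-\theta|>r_t(w))\le2e^{-w}$.*

*Proof.* As $D_\theta$ has constant sign, $t\min|D_\theta|\cdot|\hat\theta_t-\theta|\le|F_t(\hat\theta_t)-F_t(\theta)|\le2|F_t(\theta)|$. Apply Azuma's inequality to $F_t(\theta)$. □

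### 2.3. Measuring the Cost of Scarce Markups

For a *width* $z>0$, let
$$G(v)=\int_v^z(z^2-w^2)e^{w^2/2}\,dw .$$
As $v$ decreases from $z$, the function $G$ rises until $v=-z$ and then falls to $-\infty$. Let $-a=-a(z)$ be its unique zero below $-z$. Define
$$V(y)=2\int_y^ze^{-v^2/2}G(v)\,dv,\qquad H(y)=2\int_y^z\!\int_v^ze^{(w^2-v^2)/2}\,dw\,dv,$$
and put $\lambda(z)=V(-a)$ and $\tau(z)=H(-a)$. With $\mathcal Af=\frac12(f''+yf')$, differentiation gives
$$\mathcal AV=z^2-y^2,\qquad\mathcal AH=1,\qquad V'(-a)=V(z)=V'(z)=H(z)=H'(z)=0.\tag{3}$$

**Definition 2 (Trade-off Function).** For $\kappa>0$, choose $z$ with $\tau(z)=1/\kappa$ and set
$$\Gamma(\kappa)=z^2-\lambda(z)/\tau(z).$$

To interpret this, let $Y$ be the distance from the estimated optimum up to the current price, measured in standard errors. While the price is held fixed, $Y$ behaves in time $\log t$ like a diffusion with generator $\mathcal A$. Suppose markdowns keep $Y\le z$, and a markup resets $Y$ to $z$ whenever it reaches $-a$. Then $\tau$ is the mean time between markups, and $\Gamma$ is the long-run average of $Y^2$.

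Let $\Phi$ be the standard normal distribution function.

**Lemma 2.**

*(a) We have $a\le2z$, and $\tau$ is a continuous increasing bijection of $(0,\infty)$. The function $\Gamma$ is continuous and positive.*

*(b) As $z\to\infty$, $\log\tau\sim z^2/2$ and $\lambda=o(z^2\tau)$. For large $z$, $a\le z+2$ and $|H'|\le3ze^z\tau$ on $[-a,z]$.*

*(c) $\Gamma(\kappa)\sim2\log(1/\kappa)$ as $\kappa\to0$, and $\Gamma(\kappa)\sim1/(18\kappa)$ as $\kappa\to\infty$.*

*(d) If $z\ge1$, then $V(y)\le11\lambda\,\Phi(-y)$ on $[-a,z]$.*

*Proof.* We have $G(-2z)\le e^{z^2/2}\int_{-2z}^z(z^2-w^2)\,dw=0$, so $a\le2z$. Implicit differentiation shows that $a$ increases with $z$.

Give the triangle $\{-a\le v\le w\le z\}$ the weight $2e^{(w^2-v^2)/2}$. Its total weight is $\tau$, which is therefore continuous and increasing. The weighted mean of $w^2$ is $z^2-\lambda/\tau$, which is therefore positive. It is at most $z^2$, because $G\ge0$ on $[-a,z]$.

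As $z\to0$, rescaling gives $a/z\to2$, and the weight becomes uniform. Hence $\tau\sim9z^2$ and $z^2-\lambda/\tau\sim z^2/2$.

On the triangle, $w^2-v^2\le z^2$. For $z\ge2$ the triangle contains $[0,1]\times[z-1,z]$, so
$$2e^{z^2/2-z}\le\tau\le9z^2e^{z^2/2}.$$
The part with $|w|\le z-2$ has weight at most $9z^2e^{(z-2)^2/2}=o(\tau)$. Thus $z^2-\lambda/\tau\sim z^2$ as $z\to\infty$. Also $|H'|\le6ze^{z^2/2}\le3ze^z\tau$. For large $z$ we have $G(-z-2)\le2z^3e^{z^2/2}-e^{(z+1)^2/2}<0$. This proves (a)–(c).

For (d), $G\le G(-z)=2G(0)$ on $[-a,z]$, so $V(y)\le4\sqrt{2\pi}\,G(0)\Phi(-y)$. Moreover $\lambda\ge2G(0)\int_{-1}^0e^{-v^2/2}dv\ge G(0)$. □

Call a width $z=z(T)$ *admissible* if it is constant, or if it tends to infinity with $z^2\le5\log L$. For such widths, $V$, $H$ and their first three derivatives are bounded on $[-a-1,z+1]$ by $e^{C(1+z^2)}=L^{O(1)}$.

## 3. Policies and Results

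### 3.1. Two or More Markups

The Band Policy keeps the price within a band around the estimated optimum. It widens the band when one markup remains. It spends the last markup on a return to fully cautious pricing. Let $x_{\max}$ be the top price.

**Algorithm 1 (Band Policy).** *Input:* a budget $k\ge1$ and, if $k\ge2$, a width $z_1$. Define $z_2$ by $\tau(z_2)=L^2$.

1. **Warm-up.** Post $x_1=x_{\max}$. For $t\le t_0$, set $x_{t+1}=\min\{x_t,\hat\theta_t+2r_t(L^{1/3})\}$.
2. **Batches.** Divide the rounds after $t_0$ into batches $0,1,\dots$, each with a constant price. Batches $0,\dots,i$ contain $n_i$ rounds in total, where $n_0=t_0$ and $n_{i+1}=\lceil(1+\delta)n_i\rceil$. A batch of length $n$ at price $x$ with $K$ sales yields the observation $X(x,(K+J)/n)$, where $J$ is an independent uniform variable on $[-\frac12,\frac12]$. Let $m_i$ be the length-weighted mean of observations $0,\dots,i$.
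3. **Band.** Set $z=z_1$ if $k\ge2$, and $z=z_2$ if $k=1$. After batch $0$, post $m_0+z/\sqrt{n_0}$. After batch $i\ge1$, with current price $x$, compute $y=\sqrt{n_i}(x-m_i)$.
   - If $-a(z)\le y\le z$, keep the price.
   - If $y>z$, mark down to $m_i+z/\sqrt{n_i}$.
   - If $y<-a(z)$, *call* for a markup. On call number $k$, go to Step 5. On any earlier call, post $m_i+z/\sqrt{n_i}$, first setting $z=z_2$ if this is call number $k-1$.
4. **Guard.** Go to Step 5 instead of posting a price $x_{t+1}$ that is infeasible, or has $|x_{t+1}-\hat\theta_t|>2r_t(3L)$, or would be a markup directly after batch $0$.
5. **Fallback.** Post $\min\{x_{\max},\hat\theta_t+2r_t(3L)\}$. In all later rounds, set $x_{t+1}=\min\{x_t,\hat\theta_t+2r_t(3L)\}$.

At most $k-1$ markups precede Step 5, and Step 5 uses at most one.

**Theorem 1 (Upper Bound).** *Under Assumptions 1–3, the Band Policy with a suitable width gives, uniformly over $k\ge2$ as $T\to\infty$,*
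$$\mathrm{Reg}_k(T)\le(1+o(1))\,C_{\mathcal F}\Big(1+\Gamma\Big(\frac k{\log T}\Big)\Big)\log T .$$

No policy does better, on any such family.

**Theorem 2 (Lower Bound).** *Under Assumptions 1–3, uniformly over $k\ge2$ as $T\to\infty$,*
$$\mathrm{Reg}_k(T)\ge(1-o(1))\,C_{\mathcal F}\Big(1+\Gamma\Big(\frac k{\log T}\Big)\Big)\log T .$$
*The bound also holds for policies whose expected number of markups is at most $k$ under every $\theta$.*

The case $k=T$ gives the usual Cramér–Rao value $C_{\mathcal F}\log T$ for unconstrained pricing. Lemma 2 now answers Q2. The unconstrained order is attained if and only if $k=\Omega(\log T)$, and the unconstrained constant if and only if $k/\log T\to\infty$.

### 3.2. A Single Markup

For every fixed $k\ge2$, the regret is $(2+o(1))C_{\mathcal F}\log T\log\log T$. A budget of one costs twice as much.

**Theorem 3 (One Markup).** *Under Assumptions 1–3,*
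$$\mathrm{Reg}_1(T)=(4+o(1))\,C_{\mathcal F}\log T\log\log T .$$

Informally, a band of width $z$ costs about $z^2L$ and calls for about $Le^{-z^2/2}$ markups. With two markups it suffices to make a call unlikely, so $z^2\approx2\log L$. With one, a call exposes the seller to regret of order $L^2$. Its probability must then be about $1/L$, so $z^2\approx4\log L$.

### 3.3. Flatter Peaks

Here we keep the original prices and parametrize the family by its optimal price. Lemma 1 still applies. Let $\log^{(j)}$ be the $j$-fold iterate of $u\mapsto\max\{1,\log u\}$.

**Algorithm 2 (Escalating Caution).** Put $w_j=2\log^{(k+1-j)}T$ and $\rho_{t,j}=r_t(w_j+2\log t)$ for $0\le j\le k$. Start at $p_{\max}$ with level $j=0$. After round $t$:

- If $j<k$ and $p_t<\hat\theta_t-\rho_{t,j}$, increase $j$ by one and then post $\min\{p_{\max},\hat\theta_t+\rho_{t,j}\}$.
- Otherwise, post $\min\{p_t,\hat\theta_t+\rho_{t,j}\}$.

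**Theorem 4 (Peaks of Order $s>2$).** *Suppose Assumptions 1 and 2 hold, and the loss per round lies between two positive constant multiples of $|p-p^*(\theta)|^s$, where $s>2$. Then*
$$\mathrm{Reg}_k(T)=\Theta(\log^{(k+1)}T),$$
*with constants independent of $k\ge0$ and $T$.*

An example is $R(p;\theta)=\frac12(\theta-(p-\theta)^4)$ with $P=[\frac12,1]$ and $\Theta=[0.6,0.9]$. Table 1 summarizes the quadratic case.

| Markup budget $k$ | Minimax regret, to first order |
|---|---|
| $0$ (JLR, order only) | $\Theta(\log^2T)$ |
| $1$ | $4C_{\mathcal F}\log T\log\log T$ |
| fixed $k\ge2$ | $2C_{\mathcal F}\log T\log\log T$ |
| $(\log T)^\alpha$, $0<\alpha<1$ | $2(1-\alpha)C_{\mathcal F}\log T\log\log T$ |
| $\kappa\log T$ | $(1+\Gamma(\kappa))C_{\mathcal F}\log T$ |
| $\omega(\log T)$ | $C_{\mathcal F}\log T$ |

**Table 1. Regret under Assumptions 1–3.**

### 3.4. A Key Tool for Lower Bounds

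We show that under any low-regret policy, the posterior distribution is nearly normal around a simple average.

Fix a small $\eta>0$. Choose an interval $\Theta'$ in the interior of $\Theta$ on which $c\ge C_{\mathcal F}-\eta$. Draw $\theta$ from a $C^1$ density $q$ that is positive inside $\Theta'$ and vanishes at its endpoints. In the lower bounds, $\mathbb E$ and $\mathbb P$ without subscripts include this draw, and constants may depend on $\eta$.

Fix a policy with worst-case regret $B\le L^3$. By (1), the errors $e_t=x_t-\theta$ satisfy
$$\mathbb E\sum_{t\le T}e_t^2\le CL^3.\tag{4}$$
Let $\omega_t$ consist of the policy's random seed and $Z_1,\dots,Z_t$. Define
$$\mu_t=\frac1t\sum_{i\le t}X(x_i,Z_i),\qquad U_t=\sqrt t\,(\mu_t-\theta),\qquad Y_t=\sqrt t\,(x_{t+1}-\mu_t).$$
Then $Y_t$ is a function of $\omega_t$, and $\sqrt t\,e_{t+1}=Y_t+U_t$.

**Lemma 3.** *Let $t\ge t_0$, and let $N$ be an independent standard normal variable. Then $\mathbb E|U_t|\le C$. For all measurable $h_0$ and $h$ bounded by one in absolute value,*
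$$|\mathbb E\,h_0(\omega_t)U_t|\le\frac{CL^3}{\sqrt t},\qquad|\mathbb E\,h(\omega_t,U_t)-\mathbb E\,h(\omega_t,N)|\le\frac{CL^3}{\sqrt t}.$$

*Proof.* Write $X(x_i,Z_i)-\theta=\xi_i+b_i$, where
$$\xi_i=\frac{Z_i-D(x_i;\theta)}{D_\theta(x_i;\bar x_i)},\qquad|b_i|\le Ce_i^2 .$$
The logarithmic derivative in $\theta$ of the prior times the likelihood is
$$S_t=\frac{q'(\theta)}{q(\theta)}+\sum_{i\le t}\zeta_i,\qquad\zeta_i=(Z_i-D(x_i;\theta))\,\frac{D_\theta}{D(1-D)}(x_i;\theta).$$
Given $\theta$, both $\xi_i$ and $\zeta_i$ are bounded martingale differences. The normalization in Section 2.2 gives $|\xi_i-\zeta_i|\le C|e_i|$. Orthogonality and (4) now yield $\mathbb E|U_t|\le C$ and
$$\mathbb E\,|U_t-S_t/\sqrt t|\le CL^3/\sqrt t.\tag{5}$$

Fix $\omega_t$ and integrate by parts in $\theta$. The boundary terms vanish with $q$, so every bounded Lipschitz $f$ satisfies
$$\mathbb E[f'(U_t)\mid\omega_t]=\mathbb E[f(U_t)S_t/\sqrt t\mid\omega_t].\tag{6}$$
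Taking $f=1$ and using (5) proves the bound for $h_0$.

Stein's equation $f'(u)-uf(u)=h(\omega_t,u)-\mathbb E[h(\omega_t,N)\mid\omega_t]$ has a Lipschitz solution with $|f|\le\sqrt{2\pi}$ (Chen et al. 2011, Lemma 2.4). By (6), the remaining difference equals $\mathbb E[f(U_t)(S_t/\sqrt t-U_t)]$. Apply (5). □

## 4. Two or More Markups

Put $\kappa_T=k/L$. To prove uniformity in $k$, it suffices to consider sequences of pairs $(T,k)$ along which $\kappa_T$ converges in $[0,\infty]$. We may pass to further subsequences.

### 4.1. Upper Bound

We first analyze Step 3 in an *ideal model*. There the batch observations are independent, and a batch of length $n$ yields an $N(\theta,1/n)$ variable.

In this model $\mathrm{Cov}(m_i,m_j)=1/n_{\max\{i,j\}}$. So the increments $m_{i+1}-m_i$ are independent. Moreover $u_i=\sqrt{n_i}(m_i-\theta)$ is standard normal and independent of the increments up to $m_i-m_{i-1}$.

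Let $\delta_i=n_{i+1}/n_i-1\in[\delta,2\delta]$. For large $T$ there are $O(L/\delta)$ batches, and $\sum_i\delta_i\le(1+2\delta)\log(2T/t_0)\le L-1$. Write the price of batch $i+1$ as $m_i+y_i/\sqrt{n_i}$. For a single width $z$ and unlimited calls, $y_i$ is a Markov chain started at $z$, with
$$y_{i+1}^-=\sqrt{1+\delta_i}\,y_i+\sqrt{\delta_i}\,N_{i+1},\qquad y_{i+1}=\begin{cases}y_{i+1}^-&\text{if }y^-_{i+1}\in[-a,z],\\ z&\text{otherwise.}\end{cases}$$
The $N_i$ are independent standard normal variables. Let $M$ count the calls, which are the steps with $y_{i+1}^-<-a$.

**Lemma 4.** *Let $z$ be admissible, and start the chain at $z$ in any batch. For large $T$:*

*(a) $\mathbb EM\le L/\tau$.*

*(b) $\mathbb P(M\ge L/\tau+w)\le L^{1+o(1)}/w^2$ for all $w>0$.*

*(c) $\mathbb E\sum_i\delta_iy_i^2\le(1+o(1))\Gamma(1/\tau)L$.*

*Proof.* Compose $V$ and $H$ with a smooth nondecreasing map that is the identity on $[-a,z]$ and has range in $[-a-1,z+1]$. We keep their names. Their first three derivatives are now $L^{O(1)}$ on the whole line. Put $\Delta_i=y_{i+1}^--y_i$. For $f=V$ or $H$, Taylor's theorem gives
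$$\mathbb E[f(y^-_{i+1})-f(y_i)\mid y_i]=\delta_i\mathcal Af(y_i)+O(L^{O(1)}\delta^{3/2}).\tag{7}$$
The errors have a negligible sum.

We have $H\ge0$ everywhere, $H\ge\tau$ to the left of $-a$, and $H(z)=0$. Hence $H(y_{i+1})+\tau\mathbf 1\{\text{call}\}\le H(y_{i+1}^-)$. Summing and using (3) and (7),
$$\tau M\le\sum_i\big(H(y^-_{i+1})-H(y_i)\big)\le L+Q,$$
where $Q$ is a sum of martingale differences. Its variance is at most $L\max_{[-a,z]}H'^2+o(1)$, which is at most $L^{1+o(1)}\tau^2$ by Lemma 2(b). Taking expectations gives (a), and Chebyshev's inequality gives (b).

If $z\to\infty$, then (c) follows from $y_i^2\le(z+2)^2\sim\Gamma(1/\tau)$. Suppose instead that $z$ is fixed, and let constants depend on it. The function $W=(\lambda/\tau)H-V$ satisfies
$$\mathcal AW=y^2-\Gamma(1/\tau)\ \text{ on }[-a,z],\qquad W(-a)=W(z)=W'(z)=0.$$
Let $d_i=(y^-_{i+1}-z)_+$. Separating the cases $|\Delta_i|\le\delta^{1/4}$ and $|\Delta_i|>\delta^{1/4}$, we get
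$$|W(y^-_{i+1})-W(y_{i+1})|\le C\delta^{1/4}\big(d_i+\mathbf 1\{\text{call}\}\big)+C\delta^{-3/4}\Delta_i^4.\tag{8}$$

Here $\mathbb E\sum\Delta_i^4=O(L\delta)$ and $\mathbb EM=O(L)$. A call raises the chain by at most $C+\Delta_i^4$, and $\sum\mathbb E\Delta_i=O(L)$. Since $y_i$ is bounded, telescoping gives $\mathbb E\sum d_i=O(L)$. So the expected sum of (8) is negligible. Telescoping (7) for $W$ now gives $\mathbb E\sum\delta_i(y_i^2-\Gamma(1/\tau))=O(1)$. □

We next transfer this analysis to binary sales.

**Proposition 1.** *Let $z_1$ be admissible. Let $\pi$ be the probability that the chain of width $z_1$ makes at least $k-1$ calls, with $\pi=1$ if $k=1$. The Band Policy has worst-case regret at most*
$$(1+o(1))\,C_{\mathcal F}L\,\Big(1+\Gamma(1/\tau(z_1))\mathbf 1\{k\ge2\}+4\pi\log L\Big).$$

*Proof.* All estimates below are uniform in $\theta$.

*A bound for exceptional runs.* Let $\mathcal G$ be the event that $|\hat\theta_t-\theta|\le r_t(3L)$ for all $t$. Its complement has probability at most $2T^{-2}$ and contributes $o(1)$ regret. On $\mathcal G$, Steps 4 and 5 ensure $|x_{t+1}-\theta|\le3r_t(3L)$, so the total loss is at most $CL^2$. An event of probability $\varepsilon$ therefore contributes at most $CL^2\varepsilon+o(1)$.

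*Warm-up.* Outside an event of negligible probability, $|\hat\theta_t-\theta|\le r_t(L^{1/3})$ for all $t\le t_0$. In that case, for these $t$,
$$\theta+r_{t_0}(L^{1/3})\le x_{t+1}\le\theta+3r_t(L^{1/3}).\tag{9}$$
The warm-up and batch $0$ then lose $O(L^{1/3}\log t_0)=o(L)$.

*Coupling.* The $\ell^1$ local limit theorem (Prokhorov 1953) states that binomial probabilities differ from the matching normal density at the integers by $O(n^{-1/2})$ in total. This is uniform for success probabilities in a compact subset of $(0,1)$. Hence $K+J$ is within total variation distance $O(n^{-1/2})$ of that normal law. By (2), a batch observation at price $x$ is within
$$C\big(n^{-1/2}+|x-\theta|+\sqrt n\,(x-\theta)^2\big)$$
of $N(\theta,1/n)$. In batch $i$ we have $\delta t_0\le n\le n_i$. If $|x-\theta|\le L/\sqrt{n_i}$, the distance is $O(L^2(\delta t_0)^{-1/2})$.

Generate each batch in full when it begins. Whenever its price meets this condition, couple its observation maximally with the ideal one, conditionally on the past. The probability that any of these $O(L/\delta)$ couplings fails is negligible. So is the probability that some $|u_i|$ exceeds $L^{1/7}$.

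Exclude all these events. The ideal price of batch $i+1$ is then within $2L^{1/7}/\sqrt{n_i}$ of $\theta$, and that batch ends by round $3n_i$. Together with (9), this shows that the guard never fires. By induction, the real and ideal prices agree until call number $k$.

*Loss in the bands.* By (1), batch $i+1$ loses at most $(1+o(1))C_{\mathcal F}\,\delta_i(y_i+u_i)^2$. In the ideal model, $u_i$ is independent of $y_i$ and of the calls made so far. In expectation we may therefore replace $(y_i+u_i)^2$ by $1+y_i^2$.

The constant terms sum to at most $L$. Lemma 4(c) bounds the contribution of the first band. The second band is reached with probability $\pi$, and in it $y_i^2\le(z_2+2)^2\sim4\log L$.

Given that the second band is reached, Lemma 4(a) shows that it makes a call with probability at most $1/L$. Runs with $k$ calls thus contribute $O(\pi L)+o(1)$, which the stated bound absorbs. □

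*Proof of Theorem 1.* We apply Proposition 1 in three cases.

- Suppose $\kappa_T\to\kappa\in(0,\infty]$. Fix $\kappa'\in(0,\kappa)$ and take $\tau(z_1)=1/\kappa'$. Lemma 4(b) gives $\pi\le L^{-1+o(1)}$. Now let $\kappa'\uparrow\kappa$.
- Suppose $\kappa_T\to0$ and $k\ge L^{2/3}$. Take $\tau(z_1)=2/\kappa_T$. Lemma 4(b) gives $\pi\le L^{-1/3+o(1)}$.
- Suppose $2\le k<L^{2/3}$. Take $\tau(z_1)=(\log L)/\kappa_T$. Lemma 4(a) and Markov's inequality give $\pi\le2/\log L$.

In the last two cases, $\Gamma(1/\tau(z_1))\sim\Gamma(\kappa_T)\to\infty$ by Lemma 2(c), while $\pi\log L$ stays bounded. □

### 4.2. Lower Bound

We return to the setting of Section 3.4. Let $M_n$ be the number of markups in the first $n$ rounds. Let $V_0$ equal $V$ on $[-a,z]$, equal $\lambda$ to the left of this interval, and equal $0$ to its right.

**Proposition 2.** *For an admissible width $z$, any $t_0<n<T$, and any policy with worst-case regret $B\le L^3$,*
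$$\frac{B}{C_{\mathcal F}-2\eta}\ \ge\ (1+z^2)\log\frac n{t_0}-\lambda\,\mathbb EM_{n+1}-\mathbb EV_0(Y_n)-o(1).$$

*Proof.* **Step 1: The loss in one round.** Let $t\ge t_0$. By (1), for large $T$,
$$t\,g(x_{t+1},\theta)\ge(C_{\mathcal F}-2\eta)\min\{(Y_t+U_t)^2,L\}.$$
In expectation, Lemma 3 lets us replace $U_t$ by $N$ with negligible error.

If $|y|\le\sqrt L/2$, then $\mathbb E\min\{(y+N)^2,L\}$ equals $1+y^2$ up to a negligible error. Otherwise it is at least $L/8$. Set $\varphi(y)=\min\{y^2,L/10\}$. Summing over rounds gives
$$\frac B{C_{\mathcal F}-2\eta}\ge\sum_{t=t_0}^{n-1}\frac{1+\mathbb E\varphi(Y_t)}t-o(1).\tag{10}$$

**Step 2: A smooth potential.** The function $V_0$ is nonincreasing. By (3) it has a Lipschitz derivative, and almost everywhere
$$\mathcal AV_0=(z^2-y^2)\mathbf 1_{[-a,z]}\ge z^2-\varphi.$$
Let $f$ be the convolution of $V_0$ with a fixed smooth probability density rescaled to $[-\delta,\delta]$. Then $f$ is nonincreasing and takes values in $[0,\lambda]$. Its derivatives vanish for $|y|>2z+1$, and the first three are bounded by some $\Lambda=L^{O(1)}/\delta$. Up to uniformly negligible errors, $f=V_0$ and
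$$\mathcal Af\ge z^2-\varphi.\tag{11}$$

**Step 3: The effect of an observation.** Let $Y^-_{t+1}=\sqrt{t+1}\,(x_{t+1}-\mu_{t+1})$ be the state before the next price change. Then
$$Y^-_{t+1}=\sqrt{1+1/t}\;Y_t-\frac{X(x_{t+1},Z_{t+1})-\mu_t}{\sqrt{t+1}}.$$
Prices and linearized observations are bounded. So $\Delta=Y^-_{t+1}-Y_t$ is $O(t^{-1/2})$, and
$$\Delta=\frac{Y_t}{2t}+\frac{U_t}t-\frac{\xi_{t+1}+b_{t+1}}{\sqrt t}+O(t^{-3/2}).$$

Multiply by $f'(Y_t)$ and take expectations. The $\xi_{t+1}$ term has mean zero, and Lemma 3 controls the $U_t$ term. Therefore
$$\mathbb E[f'(Y_t)\Delta]=\frac{\mathbb E[Y_tf'(Y_t)]}{2t}+O\big(\Lambda L^3t^{-3/2}+\Lambda t^{-1/2}\,\mathbb Ee_{t+1}^2\big).$$
Where $f''(Y_t)\ne0$, we have $|e_{t+1}|\le(|U_t|+2z+1)/\sqrt t$. There (2) gives
$$\mathbb E[\Delta^2\mid\theta,\omega_t]=\frac1t+O\big((|U_t|+z+1)t^{-3/2}\big).$$
The third-order Taylor remainder is $O(\Lambda t^{-3/2})$. Since $\mathbb E|U_t|\le C$, we obtain
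$$\mathbb Ef(Y^-_{t+1})-\mathbb Ef(Y_t)=\frac{\mathbb E\,\mathcal Af(Y_t)}t+\varepsilon_t.\tag{12}$$
By (4), $\sum_{t\ge t_0}|\varepsilon_t|\le C\Lambda L^3t_0^{-1/2}$, which is negligible.

**Step 4: The effect of a price change.** A markdown lowers the state, so it cannot decrease $f$. A markup decreases $f$ by at most $\lambda$. Thus
$$f(Y_{t+1})\ge f(Y^-_{t+1})-\lambda\mathbf 1\{x_{t+2}>x_{t+1}\}.$$
Combine this with (11) and (12), sum over $t$, and use $f(Y_{t_0})\ge0$:
$$\mathbb EV_0(Y_n)+\lambda\,\mathbb EM_{n+1}\ge\sum_{t=t_0}^{n-1}\frac{z^2-\mathbb E\varphi(Y_t)}t-o(1).$$
Adding (10) completes the proof. □

*Proof of Theorem 2.* We may assume $B\le L^3$. Take $n=T-1$, so that $\log(n/t_0)\sim L$. Since $V_0\le\lambda$ and $\mathbb EM_T\le k$, Proposition 2 gives
$$\frac B{C_{\mathcal F}-2\eta}\ge(1-o(1))(1+z^2)L-\lambda(k+1).$$

If $\kappa_T\to\kappa\in(0,\infty)$, take $\tau(z)=1/\kappa$. The right side is $(1+\Gamma(\kappa)-o(1))L$.

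If $\kappa_T\to0$, take $\tau(z)=1/\kappa_T$. By Lemma 2(b), this width is admissible, $\lambda(k+1)\le2L\lambda/\tau=o(z^2L)$, and $z^2\sim\Gamma(\kappa_T)$.

If $\kappa_T\to\infty$, then $\Gamma(\kappa_T)\to0$ and (10) alone suffices. In each case, let $\eta\downarrow0$. □

## 5. A Single Markup

### 5.1. Upper Bound

Proposition 1 with $k=1$ gives $\mathrm{Reg}_1(T)\le(4+o(1))C_{\mathcal F}L\log L$. □

### 5.2. Lower Bound

We first show that a good policy almost never spends its markup early. Let $n'=\lfloor T^{1-2\eta}\rfloor$, and let $A$ be the event $\{M_{n'}=1\}$.

**Lemma 5.** *A 1-markup policy with worst-case regret $B\le L^3$ satisfies $\mathbb P_\theta(A)\le C(B+1)/L^2$ for all $\theta\in\Theta'$.*

*Proof.* Fix $t$ with $n'\le t\le T^{1-\eta}$. Let $h_t=\sqrt{\gamma L/t}$, with $\gamma>0$ chosen below. Put $\theta'=\theta+2h_t$, which lies in $\Theta$ for large $T$. Let $A_t=A\cap\{x_t\le\theta+h_t\}$.

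On $A_t$ no markup remains, so all later prices are at most $\theta'-h_t$. By (1),
$$\mathbb P_{\theta'}(A_t)\le\frac{B}{c_0h_t^2\,T/2}\le\frac{CL^2}{\gamma}\,T^{-\eta}.$$
The event $A_t$ depends only on $\omega_{t-1}$. Under $\theta'$, each round multiplies the second moment of the likelihood ratio $d\mathbb P_\theta/d\mathbb P_{\theta'}$ by at most $1+C'h_t^2$, where $C'$ depends only on the family. By Cauchy–Schwarz,
$$\mathbb P_\theta(A_t)^2\le T^{C'\gamma}\,\mathbb P_{\theta'}(A_t).$$
With $\gamma=\eta/(2C')$, this makes $\mathbb P_\theta(A_t)$ negligible.

On $A\setminus A_t$, round $t$ loses at least $c_0h_t^2$ under $\theta$. Summing over $t$ gives $B\ge(1-o(1))c_0\gamma\eta L^2\,\mathbb P_\theta(A)-o(1)$. □

*Proof of the lower bound in Theorem 3.* We may assume $B\le4C_{\mathcal F}L\log L$. Lemma 5 then gives $\mathbb P(A)=O((\log L)/L)$. Set $n=\lfloor T^{1-3\eta}\rfloor$, so that $\mathbb EM_{n+1}\le\mathbb P(A)$.

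It remains to control the terminal potential in Proposition 2. Suppose $Y_n+U_n\le-1/L$ and $A$ fails. Then each of the rounds $n+1,\dots,n'$ loses at least $c_0/(L^2n)$. This has probability at most $BL^2n/(c_0(n'-n))$, which is negligible. By Lemma 3 and the Lipschitz continuity of $\Phi$,
$$\mathbb E\,\Phi(-Y_n)\le\frac1L+\mathbb P(Y_n+N\le-1/L)=O\Big(\frac{\log L}L\Big).$$

Choose $z$ with $\tau(z)=L^2/\log L$, so that $z^2\sim4\log L$. The bound in Lemma 2(d) extends to $V_0$ on the whole line. With Lemma 2(b), it gives
$$\lambda\,\mathbb EM_{n+1}+\mathbb EV_0(Y_n)=O\Big(\frac{\lambda\log L}L\Big)=O\Big(\frac{\lambda L}\tau\Big)=o(z^2L).$$
Proposition 2 now yields
$$B\ge(C_{\mathcal F}-2\eta)\big(4(1-3\eta)-o(1)\big)L\log L.$$
Let $\eta\downarrow0$. □

## 6. Flatter Peaks

In this section $\theta$ denotes the optimal price.

### 6.1. Upper Bound

Write $\ell_i=\log^{(i)}T$. By discarding part of the budget, which leaves $\ell_{k+1}$ unchanged, we may assume that $k=0$ or $\ell_k>1$. Then $\ell_i=e^{\ell_{i+1}}\ge2\ell_{i+1}$ for $1\le i<k$, so $\sum_{i=1}^k1/\ell_i\le2$.

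Let $E_j$ be the event that $|\hat\theta_t-\theta|\le\rho_{t,j}$ for all $t$. Lemma 1 gives $\mathbb P_\theta(E_j^c)\le4e^{-w_j}$.

On $E_j$, a price $p_{t+1}$ posted at level $j$ lies in $[\theta,\theta+2\rho_{t,j}]$. Hence Algorithm 2 never passes level $j$. A price $p_{t+1}$ posted at a level $i<j$ is within $\rho_{t,i}\le\rho_{t,j}$ of $\hat\theta_t$. So on $E_j$ the total loss is at most
$$C+C\sum_{t\ge1}\min\{1,\rho_{t,j}^{\,s}\}\le Cw_j,$$
where the last step uses $s>2$. Splitting according to the first $j$ for which $E_j$ holds, the regret is at most
$$C\Big(w_0+\sum_{j=1}^ke^{-w_{j-1}}w_j+Te^{-w_k}\Big)\le C\Big(2\ell_{k+1}+\sum_{i=1}^k\frac2{\ell_i}+1\Big)=O(\ell_{k+1}).\qquad\square$$

### 6.2. Lower Bound

We force a low-regret policy to visit $k+2$ increasing price ranges with positive probability.

For a small constant $b>0$, choose $\theta_0<\theta_1<\cdots$ in $\Theta$ with $\theta_{j+1}-\theta_j=3b2^{-j}$. The intervals $I_j=[\theta_j-b2^{-j},\theta_j+b2^{-j}]$ are disjoint. Under $\theta_j$, a price outside $I_j$ loses at least $c_12^{-js}$, for some $c_1\in(0,1]$. By Assumption 1, all one-round likelihood ratios are at most $e^{C_2}$ for some $C_2\ge1$.

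Fix a $k$-markup policy, and let $B$ be the larger of $1$ and its worst-case regret. Starting from $t_{-1}'=v_{-1}=0$, define
$$t'_j=t'_{j-1}+\big\lceil2B\,2^{js}e^{v_{j-1}}/c_1\big\rceil,\qquad v_j=v_{j-1}+C_2t'_j+1.$$
Let $A_j$ be the event that, for each $0\le i\le j$, some price in rounds $t'_{i-1}+1,\dots,t'_i$ lies in $I_i$.

We claim that if $t'_j\le T$, then $\mathbb P_\theta(A_j)\ge e^{-v_j}$ for every $\theta$. This is trivial for $j=-1$. For the inductive step, the regret bound under $\theta_j$ gives $\mathbb P_{\theta_j}(A_{j-1}\setminus A_j)\le e^{-v_{j-1}}/2$. Hence $\mathbb P_{\theta_j}(A_j)\ge e^{-v_{j-1}}/2$. Changing the parameter costs a factor of at most $e^{C_2t'_j}$, which proves the claim.

The event $A_{k+1}$ requires $k+1$ markups. Therefore $T<t'_{k+1}\le v_{k+1}$.

We have $v_0\le CB$. For $j\ge1$, $v_{j-1}\ge\max\{t'_{j-1},B,j\}$, so $v_j\le\exp(C_3v_{j-1})$ with $C_3\ge1$ independent of $j$ and $B$. The numbers $\bar v_j=2C_3v_j$ then satisfy
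$$\bar v_j\le\bar v_{j-1}e^{\bar v_{j-1}/2}\le e^{\bar v_{j-1}}.$$
Taking $k+1$ logarithms gives $\log^{(k+1)}T\le\bar v_0\le CB$.

Finally, the first round alone has worst-case regret bounded below by a positive constant. So $B$ is at most a constant times the worst-case regret, and Theorem 4 follows. □

## References

Broder J (2011) *Online Algorithms for Revenue Management.* PhD thesis, Cornell University.

Broder J, Rusmevichientong P (2012) Dynamic pricing under a general parametric choice model. *Operations Research* 60(4):965–980.

Chen B, Chao X, Wang Y (2020) Data-based dynamic pricing and inventory control with censored demand and limited price changes. *Operations Research* 68(5):1445–1456.

Chen LHY, Goldstein L, Shao QM (2011) *Normal Approximation by Stein's Method* (Springer).

Chen N (2021) Multi-armed bandit requiring monotone arm sequences. arXiv:2106.03790.

Cheung WC, Simchi-Levi D, Wang H (2017) Dynamic pricing and demand learning with limited price experimentation. *Operations Research* 65(6):1722–1731.

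Darling DA, Erdős P (1956) A limit theorem for the maximum of normalized sums of independent random variables. *Duke Mathematical Journal* 23:143–155.

Gill RD, Levit BY (1995) Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli* 1:59–79.

Harrison JM, Sellke TM, Taylor AJ (1983) Impulse control of Brownian motion. *Mathematics of Operations Research* 8(3):454–466.

Jia S, Li AA, Ravi R (JLR) Markdown pricing under unknown parametric demand models. Manuscript, Carnegie Mellon University.

Jia S, Li AA, Ravi R (2021) Markdown pricing under unknown demand. SSRN 3861379.

Jia S, Li AA, Ravi R (2022) Dynamic pricing with monotonicity constraint under unknown parametric demand model. *Advances in Neural Information Processing Systems* 35.

Jia S, Li AA, Ravi R (2023) Markdown pricing under an unknown parametric demand model. arXiv:2312.15286.

Lai TL, Robbins H (1979) Adaptive design and stochastic approximation. *Annals of Statistics* 7(6):1196–1221.

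Ley C, Swan Y (2013) Stein's density approach and information inequalities. *Electronic Communications in Probability* 18.

Prokhorov YV (1953) Asymptotic behavior of the binomial distribution. *Uspekhi Matematicheskikh Nauk* 8(3):135–142.

Salem J, Gupta S, Kamble V (2021) Algorithmic challenges in ensuring fairness at the time of decision. arXiv:2103.09287.
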